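# The Price of Graceful Erasure

Claude

*Autonomous unpublished manuscript*

## Abstract

The recursive sketches of Ghazi, Panigrahy and Wang can be compared with one another, and they remain useful when partly erased. We determine how far these two properties can be combined when the sketches being compared have lost different coordinates. Every sketch with $d$ coordinates of $b$ bits, linear or not, has a *spectrum*. This is a probability vector $\nu$ such that $k$ coordinates of one sketch and $l$ of another are worth at most
$$b\sum_{t=1}^d \nu_t\,\frac{\min(k,t)\min(l,t)}{t}$$
aligned bits. Every spectrum is attained: up to a constant factor for estimating dot products, and up to a factor $1+o(1)$ for detecting a shared module. It follows that a sketch serving all erasure levels loses a factor $\Theta(\log d)$ in squared error. No such loss occurs for attribute recovery, or for a single erasure level. For shared modules and large $b$, the optimal loss in the error exponent is exactly $1+\frac13+\frac15+\dots+\frac1{2d-1}$.

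## 1 Introduction

A learned model is often asked to remember its inputs as well as to classify them. Memory is finite, so old records have to shrink, and one would like them to lose detail gradually. This paper asks what it costs to store records so that they can still be compared after they have decayed.

Suppose that a camera summarizes the same street every day, and that the summaries sit in a store which slowly loses entries. A year later we take out two of them. We can ask about either one: was there a bicycle? We can also ask about the pair: were the two days alike? We show that the second question is inherently more expensive.

Ghazi, Panigrahy and Wang (2019), henceforth GPW, construct such summaries for modular deep networks. Two of their goals are *sketch-to-sketch similarity*, read off from a dot product, and *graceful erasure*, meaning that the guarantees persist with more noise when only $k$ of the $d$ coordinates remain. For random projections this noise is of order $1/\sqrt k$. GPW motivate erasure as the loss of a random or otherwise known portion of a sketch. Their formal treatment keeps a prefix.

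Two prefixes are aligned. Two independent random sets of $k$ coordinates share only $k^2/d$ coordinates on average, so the dot product of the erased sketches is usually zero once $k\ll\sqrt d$.

One repair is to keep $\log d$ separate erasure-coded sketches, one for each order of magnitude of $k$. This wastes a factor $\log d$. The waste looks avoidable, because for questions about one sketch a single random projection serves every $k$. We prove that it is unavoidable, and we find the whole trade-off between erasure levels.

- For dot products, we characterize the achievable errors at all pairs of erasure levels simultaneously, up to an absolute constant (Theorem 1).
- For detecting a shared module, which is the setting of GPW's similarity theorem, the characterization is asymptotically exact (Theorem 2).
- A linear map applied to GPW's sketch gives it the best possible tolerance to unaligned erasures (Theorem 3).

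Our lower bounds allow arbitrary encoders and decoders. They do not apply to prefix erasure, and they contradict nothing proved by GPW.

### 1.1 Potential Applications

**Sketch Repositories.** A repository that chooses what to forget should forget the same coordinates in every sketch. If it cannot choose, Corollary 1 gives a Kraft-type inequality that says which accuracy schedules it can promise.

**Precision.** The rate $1/\sqrt k$ survives unaligned erasure if and only if coordinates carry $\Omega(\log d)$ bits. For noisy real coordinates, this means a signal-to-noise ratio of $d^{\Omega(1)}$.

**Old and New Memories.** If one sketch has kept $R$ times as many coordinates as the other, the optimal loss falls to $\Theta(\log 2d/\log 2R)$. One sketch achieves this for all $R$.

### 1.2 Techniques

The lower bound has two steps. The first is a sharp two-sided form of Han's inequality. If the coordinates of each sketch are nearly independent, then the information shared by $k$ coordinates of each grows at least like $k^2$. But it never exceeds $bk$. So shared information at one scale forces redundancy at that scale or a later one, and the total redundancy over all scales is bounded.

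This alone is weak, since sketches of $\epsilon$-correlated inputs need share only about one bit. The second step arranges $m\approx\epsilon^{-2}$ independent inputs on each side so that all $m^2$ cross pairs are correlated. We use a Hadamard rotation for dot products, and the rows and columns of a square for modules. The input distribution for dot products does not depend on $\epsilon$, so all accuracies draw on the same supply of redundancy.

The matching constructions sample coordinates according to the spectrum. The exact one also uses restrictions of multivariate polynomials.

### 1.3 Related Work

The closest earlier results concern priority encoding transmission (Albanese et al., 1996) and symmetrical multilevel diversity coding (Roche et al., 1997). There, any $k$ packets must determine a prescribed part of a message exactly, and the inequality of Han (1978) yields a harmonic constraint across scales. That constraint does not carry over to approximate recovery, as random projections show. For Gaussian multiple descriptions, layered coding is optimal up to an additive number of bits per source dimension (Tian et al., 2009), which gives no bound at the rates of a sketch. All of these works decode one source. Our decoder compares two and need not recover any part of either.

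For a single sketch length, lower bounds of order $\epsilon^{-2}\log(1/\eta)$ are known (Jayram & Woodruff, 2013). Hadar et al. (2019) give information-theoretic bounds for estimating correlations, in a line going back to Ahlswede & Csiszár (1986). To our knowledge, no constraint linking different erasure levels was known for similarity. Nested dropout (Rippel et al., 2014) and Matryoshka representations (Kusupati et al., 2022), like GPW, rely on prefixes.

We borrow several tools. Summing information over independent copies is the direct-sum method (Bar-Yossef et al., 2004), and rotations of Gaussian copies appear in Geng & Nair (2014). Sign projections are from Charikar (2002). Agreement between restrictions of a polynomial underlies key predistribution (Blom, 1984; Blundo et al., 1992). Our linear sketch uses superposition coding (Cover, 1972).

### 1.4 Organization

Section 2 defines the model and Section 3 states the characterization. Section 4 approaches the optimal sketch through three prototypes. Section 5 treats linear sketches. Full proofs are in the appendices.

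## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$ and $\log=\log_2$. Information is measured in bits, and $\mathrm{kl}(p\|p')$ is the relative entropy between coins of biases $p$ and $p'$.

### 2.1 Inputs

An *attribute vector* is a nonnegative unit vector in $\mathbb R^n$. A *scene* assigns nonnegative weights, of total at most one, to $N$ modules. Both already arise in GPW's networks of a single layer, so lower bounds for them also apply to general networks.

### 2.2 Sketches and Erasures

An encoder sees an input, a public random seed, and fresh private coins. It outputs $d$ coordinates. We consider two kinds of sketch.

- In a *digital* sketch, each coordinate is a string of $b$ bits.
- In an *analog* sketch, each coordinate is a real number whose mean square is at most $P$ on every input. It is read with independent $N(0,1)$ noise. Here we put $b=\frac12\log(1+P)$.

Some limit on precision is needed, since an exact real number can hold any number of bits.

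Two inputs are sketched with the same seed. A decoder at *budgets* $(k,l)$ sees the seed, sets $S,T\subseteq[d]$ of sizes $k,l$, the first sketch on $S$, and the second sketch on $T$. Its guarantee must hold for every fixed $S$ and $T$. The lower bounds in Theorems 1 and 2 use only its average performance on independent uniform $S$ and $T$.

## 3 Overview of Results

### 3.1 Desiderata

**Dot-Product Estimation.** A sketch is *$(\epsilon,\eta)$-accurate* at $(k,l)$ if, for all attribute vectors $x,y$, the decoder returns $\langle x,y\rangle\pm\epsilon$ with probability at least $1-\eta$. We call $(\epsilon,\eta)$ *admissible* if
$$\epsilon\le \tfrac1{13},\qquad \eta\le\tfrac1{10},\qquad n\ge1+\epsilon^{-2}\ln(2/\eta).$$

**Shared Module Detection.** Fix $w=1/m$ with $m$ a positive integer. If some module has weight at least $w$ in both scenes, the decoder must accept with probability at least $1-\gamma$. If the scenes share no module, it must accept with probability at most $\eta$. We call $\gamma$ the *miss probability* and $\eta$ the *false-alarm probability*.

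### 3.2 Spectra

A *spectrum* is a probability vector $\nu$ on $[d]$. For any nonnegative vector $\nu$, define
$$K_\nu(k,l)=\sum_{t=1}^d\nu_t\,\frac{\min(k,t)\min(l,t)}{t}.$$
One can think of $\nu_t$ as the fraction of each coordinate spent on a message that any $t$ coordinates determine. Define also
$$\omega_k=\frac2{4k^2-1}\ \ (k<d),\qquad \omega_d=\frac1{2d-1},\qquad \Lambda_d=\sum_{k=1}^d\frac1{2k-1}=\tfrac12\ln d+O(1).$$

**Claim 1.**

(i) *Every spectrum satisfies $\sum_k\omega_kK_\nu(k,k)=1$, and $K_\nu(k,k)\le k/\Lambda_d$ for some $k\in[d]$.*

(ii) *The spectrum $\nu^\star_t=t\omega_t/\Lambda_d$ has $K_{\nu^\star}(k,k)=k/\Lambda_d$ for all $k$.*

(iii) *For $R\in[d]$,*
$$\max_\nu\min_{1\le k\le d/R}\frac{K_\nu(k,Rk)}k=\Theta\!\left(\frac{\log 2R}{\log 2d}\right),$$
*and $\nu^\star$ attains this order for every $R$.*

### 3.3 The Characterization

Our first result concerns dot products (example question: how alike were the two bicycles?).

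**Theorem 1.**

(i) *Every digital or analog sketch has a spectrum $\nu$ with the following property. For all $k,l$ and all admissible $(\epsilon,\eta)$, if the sketch is $(\epsilon,\eta)$-accurate at $(k,l)$, then*
$$\epsilon^{-2}\log(1/\eta)\le1000\,b\,K_\nu(k,l).$$

(ii) *For every spectrum $\nu$ and integer $b\ge1$, there is a digital sketch that is $(\epsilon,\eta)$-accurate at every $(k,l)$, for every $\epsilon\le1$, with*
$$\eta=3\exp\!\big(-\epsilon^2\,b\,K_\nu(k,l)/40\big).$$

For equal budgets, the spectrum can be eliminated.

**Corollary 1.** *Demand admissible accuracy $(\epsilon_k,\eta_k)$ at budgets $(k,k)$ for some values of $k$. Put $a_k=\epsilon_k^{-2}\log(1/\eta_k)$ for these values, and $a_k=0$ otherwise. If one sketch meets all the demands, then*
$$\sum_k\omega_ka_k\le1000\,b.$$
*Conversely, if $(a_k)$ is nondecreasing and this sum is at most $b/100$, then a digital sketch meets them all.*

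For example, suppose that we demand $\epsilon_k^2=\Pi\log(1/\eta)/(bk)$ for $k_0\le k\le k_1$. Since $k\omega_k\ge1/(2k)$, we need
$$\Pi\ge\tfrac1{2000}\ln(k_1/k_0).$$
With aligned erasures, sign projections achieve $\Pi=O(1)$.

Our second result concerns shared modules (example question: did the two days have a prominent object in common?). Here the leading constants match.

**Theorem 2.** *Let $w=1/m$ and $0<\gamma<1$.*

(i) *Every digital or analog sketch has a spectrum $\nu$ such that, at all budgets, any decoder with miss probability $\gamma$ and false-alarm probability $\eta$ satisfies*
$$(1-\gamma)\log\frac1{\eta+m^2/N}\le w\,b\,K_\nu(k,l)+1.$$

(ii) *There is $C=C(\gamma,m)$ such that the following holds for all $d,N,\nu$ and $b\ge C$. There is a digital sketch that, at all budgets, has miss probability $\gamma$ and*
$$\log\frac1\eta\ge(1-\gamma)\,w\,b\,K_\nu(k,l)-C.$$

Fix $d$ and $w$. With aligned erasures, independent hashes of the at most $m$ heavy modules give $\log(1/\eta)=wbk-O(1)$ for every $k$.

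Call a loss factor $\Pi$ *attainable* if, for every $\gamma>0$, all large $b$, and all $N$, some digital sketch has miss probability $\gamma$ and
$$\log(1/\eta)\ge(1-\gamma)\,wbk/\Pi$$
at budgets $(k,k)$ for every $k\in[d]$.

**Corollary 2.** *The least attainable factor is $\Lambda_d=1+\frac13+\dots+\frac1{2d-1}$.*

## 4 The Road to an Optimal Sketch

This section explains where the constant comes from. Take $w=1$, so that the task is to test two modules for equality. Keep $d$ fixed and let $b$ be large.

**Prototype A: Independent Hashes.** Each coordinate holds an independent hash of the module. The exponent is $bk$ if $S=T$, and zero if $S$ and $T$ are disjoint.

**Prototype B: Decode, Then Compare.** For each $t$ with $\nu_t>0$, the seed assigns to each module a random polynomial of degree less than $t$ over the field with $2^{\lfloor\nu_tb\rfloor}$ elements. The $d$ coordinates hold its values at $d$ distinct points.

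Any $k$ coordinates determine the layers $t\le k$, which hold about $b\sum_{t\le k}t\nu_t$ bits. Taking $\nu_t\propto1/t$ attains the factor $1+\frac12+\dots+\frac1d\approx\ln d$. This is priority encoding.

**Prototype C: Compare Without Decoding.** Two fragments can be inconsistent even when neither determines the polynomial. We keep the same form of sketch, and accept if in each layer a single polynomial explains both fragments.

**Claim 2.** *Let $w=1$ and let $d$ be a power of two. Among sketches without private coins, the least attainable factor is $1+\frac12\log d\approx0.72\ln d$. Prototype C attains it.*

**Last Steps: Breaking the Symmetry.** To reach $\frac12\ln d$, we must therefore sketch the same input differently on different occasions.

Let $F(z_1,z_2)$ have degree less than $t$ in each variable. Suppose that one sketch stores restrictions $F(\alpha,\cdot)$ and the other stores restrictions $F(\cdot,\alpha')$. Each coordinate costs $t$ field elements. The two sketches can check $\min(k,t)\min(l,t)$ independent values of $F$ against each other. The ratio is exactly the summand in $K_\nu$.

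With many variables, each encoder can privately choose which variable to restrict, and two encoders will rarely choose the same one. Appendix C carries this out, using sampling to make the required coordinate size independent of $d$.

## 5 Linear Sketches via Superposition

GPW's sketches are real vectors that can be added and rescaled. The optimal order of loss can be achieved while keeping this structure.

**Theorem 3.** *Let $P\ge1$ and $\Pi=1+\log d/\log(1+P)$. There is a linear analog sketch such that, for all $x,y$ in the unit ball and all $\epsilon\le1$, one can estimate $\langle x,y\rangle$ to within $\epsilon$:*

(i) *from any $k$ coordinates of each sketch, with failure probability at most $Ce^{-c\epsilon^2k/\Pi}$;*

(ii) *from $y$ itself and any $k$ coordinates of the sketch of $x$, with failure probability at most $Ce^{-c\epsilon^2k}$.*

*Here $C,c>0$ are absolute constants.*

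At constant depth, GPW's sketches have bounded norm with high probability, and their estimates are scaled dot products. Apply Theorem 3 to such a sketch before storing it. Their noise parameter $\delta$ then increases by $O(\sqrt{\log N/k})$ for attribute recovery and summary statistics. It increases by $O(\sqrt{\Pi\log N/k})$ for dot-product similarity.

No analog sketch can do better than a loss of order $\log d/\log(1+P)$. Take $n\ge d$ and $\eta=1/10$, and suppose that a sketch achieves $\epsilon_k^2=\Pi'/k$ for all $k$, where $1\le\Pi'\le\log d$. For large $d$ these demands are admissible for $d^{1/3}\le k\le d^{2/3}$. Corollary 1 gives $\Pi'=\Omega(\log d/\log(1+P))$.

## 6 Conclusion

A single probability vector governs how well two independently erased sketches can be compared. Two constants remain open: the leading constant for dot products, and the exact factor for shared modules when coordinates have only a few bits.

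## Appendix A. Technical Machinery for Spectra

In A.1 and A.2, the sets $S,T\subseteq[d]$ are independent and uniform of sizes $k,l$.

### A.1 A Two-Sided Han Inequality

**Lemma 1.** *Let $X,Y$ be jointly distributed. Let $U_1,\dots,U_d,V_1,\dots,V_d$ be independent given $(X,Y)$, where the law of each $U_h$ depends only on $X$ and that of each $V_h$ only on $Y$. Suppose that*
$$\mathbb E_{|S|=k}\,I(X;U_S)=\mathbb E_{|T|=k}\,I(Y;V_T)=f(k)<\infty\qquad(0\le k\le d).$$
*Then $f(k)=\sum_t\mu_t\min(k,t)$ for a unique nonnegative vector $\mu$, whose entries sum to $f(1)$. Moreover,*
$$\Phi(k,l):=\mathbb E\,I(U_S;V_T)\le K_\mu(k,l).$$

*Proof.* Since $U_S$ and $V_T$ are independent given $X$, the chain rule gives
$$g_l(k):=\mathbb E\,I(X;U_S\mid V_T)=f(k)-\Phi(k,l).$$
For the same reason, when $h\notin S$,
$$I(X;U_h\mid U_S,V_T)=I(X;U_h)-I(U_h;U_S,V_T).$$
This quantity is nonnegative and does not increase when $S$ grows. Revealing the coordinates in random order shows that $g_l$ is nondecreasing and concave, with $g_l(0)=0$. Hence $g_l(k)/k$ is nonincreasing.

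In particular $f=g_0$ is nondecreasing and concave. Put $\Delta_t=f(t)-f(t-1)$ and $\Delta_{d+1}=0$. The required vector is $\mu_t=\Delta_t-\Delta_{t+1}$.

For $k\le l+1$ we have
$$f(k)-K_\mu(k,l)=\sum_{t>l}\mu_t\min(k,t)\Big(1-\frac lt\Big)=k\sum_{t>l}\mu_t\Big(1-\frac lt\Big),$$
which is linear in $k$. Therefore
$$D(k,l):=\frac{\Phi(k,l)-K_\mu(k,l)}{kl}=\frac1l\left[\frac{f(k)-K_\mu(k,l)}k-\frac{g_l(k)}k\right]$$
satisfies $D(k,l)\le D(k+1,l)$ whenever $k\le l$ and $k<d$. Exchanging $U$ and $V$ gives $D(k,l)\le D(k,l+1)$ whenever $l\le k$ and $l<d$.

Increase the smaller argument repeatedly until both equal $d$. This gives $D(k,l)\le D(d,d)$. Finally $D(d,d)\le0$, because $\Phi(d,d)\le f(d)=K_\mu(d,d)$. ∎

### A.2 Grids of Inputs

An *$m$-grid* for an input distribution $\mathcal D$ consists of random inputs $x^1,\dots,x^m$ and $y^1,\dots,y^m$. The $x^i$ are i.i.d. from $\mathcal D$, and so are the $y^j$. The two families may depend on each other arbitrarily.

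**Lemma 2.** *For every sketch and every $\mathcal D$, there is a spectrum $\nu$ with the following property. Take any $m$, any $m$-grid for $\mathcal D$, and any decoder at any budgets $(k,l)$. Let $p_{ij}$ be its probability of accepting $(x^i,y^j)$. Let $p_0$ be its probability of accepting two independent inputs from $\mathcal D$. Then for some $i,j$,*
$$\mathrm{kl}(p_{ij}\|p_0)\le b\,K_\nu(k,l)/m.$$

*Proof.* Fix the seed. Let $X$ be an input from $\mathcal D$ together with the private coins, and let $U$ be its sketch as read. Let $f(k)=\mathbb E\,I(X;U_S)$, and let $\mu$ be the corresponding vector from Lemma 1.

The average of $f(1)$ over the seed is at most $b$. This is immediate for digital sketches. For analog sketches it follows from the capacity of the Gaussian channel and Jensen's inequality. So we can choose a spectrum $\nu$ with $b\nu\ge\mathbb E_{\rm seed}\,\mu$ entrywise. It does not depend on the grid.

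Now sketch the grid with independent private coins and noise, obtaining $U^1,\dots,U^m$ and $V^1,\dots,V^m$. Stack the coordinates:
$$\mathbf U_h=(U^1_h,\dots,U^m_h),\qquad \mathbf V_h=(V^1_h,\dots,V^m_h).$$
Given the seed, the $m$ inputs and sketches on each side are independent. So the stacked variables satisfy Lemma 1 with $mf$ in place of $f$.

For independent $A_1,\dots,A_m$ and any $B$, we have $\sum_iI(A_i;B)\le I(A_1,\dots,A_m;B)$. Using this on each side in turn,
$$\sum_{i,j}\mathbb E\,I(U^i_S;V^j_T)\le\mathbb E\,I(\mathbf U_S;\mathbf V_T)\le mK_\mu(k,l).$$

After averaging over the seed, one of the $m^2$ terms is at most $bK_\nu(k,l)/m$. That term is the relative entropy between the decoder's view on $(x^i,y^j)$ and its view on independent inputs. Data processing completes the proof. ∎

### A.3 Sampling from a Spectrum

We use three standard facts about negative association (Dubhashi & Ranjan, 1998).

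- The indicators recording the outcomes of independent draws from a finite set are negatively associated.
- So are nondecreasing functions of disjoint groups of these indicators.
- Negatively associated variables $Z_i$ have nonpositive covariances, and $\mathbb E\prod_ie^{-\theta Z_i}\le\prod_i\mathbb Ee^{-\theta Z_i}$ for $\theta\ge0$.

Fix positive integers $B,\tau,q$, and divide each coordinate into $B$ *slots*. Each slot independently draws a label $(i,\alpha)$ with $\alpha\in[q]$, or stays blank. Let $L_i(S)$ be the set of $\alpha$ such that $(i,\alpha)$ is drawn in some coordinate of $S$. Put
$$Z_i=\frac{\min(|L_i(S)|,\tau)\,\min(|L_i(T)|,\tau)}{\tau^2},\qquad Z=\sum_iZ_i.$$
By the facts above, the $Z_i\in[0,1]$ are negatively associated.

**Lemma 3.** *For every spectrum $\nu$ there is a label distribution such that, for all fixed $S,T$ of sizes $k,l$,*
$$\mathbb EZ\ge\kappa^2\big(BK_\nu(k,l)/\tau-1\big).$$
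*Here $\kappa=\frac12$ if $\tau=q=1$. For $0<\delta<1$, we may take $\kappa=1-\delta$ if $\tau\ge8/\delta^2$ and $q\ge\tau/\delta$.*

*Proof.* Let $\beta=B/\tau$. Choose thresholds $t_1,t_2,\ldots\in[d]$ so that, for each $t$, exactly $\lfloor\beta\sum_{s\le t}s\nu_s\rfloor$ of them are at most $t$.

A nonincreasing function $\phi\ge0$ on $[d]$ is a nonnegative combination of indicators of initial intervals, with total coefficient $\phi(1)$. Hence
$$\beta\sum_tt\nu_t\phi(t)-\phi(1)\le\sum_i\phi(t_i)\le\beta\sum_tt\nu_t\phi(t).$$
Taking $\phi(t)=1/t$ and then $\phi(t)=\min(1,k/t)\min(1,l/t)$ gives
$$\sum_i\frac1{t_i}\le\beta,\qquad\sum_i\min\!\Big(1,\frac k{t_i}\Big)\min\!\Big(1,\frac l{t_i}\Big)\ge\beta K_\nu(k,l)-1.\tag{1}$$
Give the label $(i,\alpha)$ probability $1/(\beta qt_i)$. By (1), these probabilities sum to at most one.

We claim that
$$\mathbb E\min(|L_i(S)|,\tau)\ge\kappa\,\tau\min(1,k/t_i).\tag{2}$$
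By discarding coordinates we may assume $k\le t_i$. The number $W$ of slots in $S$ with first label entry $i$ is binomial, with mean $u=\tau k/t_i\le\tau$. If $\tau=q=1$, the left side of (2) is at least $1-e^{-u}\ge u/2$.

In the other case, let $Q$ count the pairs among these $W$ slots that drew the same $\alpha$. Then
$$\min(|L_i(S)|,\tau)\ge W-Q-(W-\tau)_+,\qquad \mathbb EQ\le\frac{u^2}{2q}\le\frac{\delta u}2.$$
If $u\ge\tau/2$, then $\mathbb E(W-\tau)_+\le\sqrt u\le u\sqrt{2/\tau}\le\delta u/2$. If $u<\tau/2$, then
$$(W-\tau)_+\le\frac{(W-u)^2}{4(\tau-u)},$$
whose mean is at most $u/(2\tau)\le\delta u/2$. This proves (2).

Finally, condition on the labels in $S\cap T$. The two factors in $Z_i$ become independent. By symmetry in $\alpha$, their conditional means are nondecreasing functions of the single number $|L_i(S\cap T)|$. So the two factors are nonnegatively correlated. Combine this with (2) and (1). ∎

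### A.4 Proof of Claim 1

Write $K_k=K_\nu(k,k)$, with $K_0=0$. Directly from the definition,
$$K_k-K_{k-1}=(2k-1)\sum_{t\ge k}\frac{\nu_t}t.\tag{3}$$
Also $\sum_{t\ge k}\omega_t=1/(2k-1)$. So every sequence with $a_0=0$ satisfies
$$\sum_k\omega_ka_k=\sum_k\frac{a_k-a_{k-1}}{2k-1}.\tag{4}$$
Taking $a_k=K_k$ gives $\sum_k\omega_kK_k=1$, and taking $a_k=k$ gives $\sum_kk\omega_k=\Lambda_d$. This proves (i). Substituting $\nu^\star$ in (3) proves (ii).

For (iii), sum over the powers of two $k\le d/R$:
$$\sum_k\frac{K_\nu(k,Rk)}k=\sum_t\nu_t\sum_k\min\!\Big(1,\frac tk\Big)\min\!\Big(1,\frac{Rk}t\Big)\le\log R+5.$$
Indeed, at most $\log R+1$ values of $k$ lie in $[t/R,t]$, and each geometric tail sums to at most $2$. This gives the upper bound when $R\le\sqrt d$. For larger $R$, use $K_\nu(k,l)\le k$.

For the lower bound, $K_{\nu^\star}(k,Rk)\ge k/\Lambda_d$ by (ii). Since $\nu^\star_t\ge1/(2t\Lambda_d)$, we also have
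$$K_{\nu^\star}(k,Rk)\ge k\sum_{t=k}^{Rk}\nu^\star_t\ge\frac{k\ln R}{2\Lambda_d}.\qquad∎$$

## Appendix B. Proofs for Dot-Product Estimation

### B.1 Proof of Theorem 1(i)

Let $n'=\lfloor n/2\rfloor$. For $G\in\mathbb R^{n'}$, define the attribute vector
$$\psi(G)=\frac1{\sqrt{n'}}\big(\mathbf 1[G_s>0],\ \mathbf 1[G_s\le0]\big)_{s\in[n']},$$
padded with a zero if necessary. Then $\langle\psi(G),\psi(G')\rangle$ is the fraction of positions where the signs agree. Let $\mathcal D$ be the law of $\psi(G)$ for a standard Gaussian $G$, and let $\nu$ be the spectrum from Lemma 2.

Suppose that the sketch is $(\epsilon,\eta)$-accurate at $(k,l)$, with $(\epsilon,\eta)$ admissible. Let $m$ be the largest power of two that is at most $1/(169\epsilon^2)$. Then $m>1/(338\epsilon^2)$. Let $H$ be an $m\times m$ orthogonal matrix with entries $\pm m^{-1/2}$. For independent standard Gaussian vectors $G^1,\dots,G^m$, put
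$$x^i=\psi(G^i),\qquad y^j=\psi\Big(\sum_iH_{ij}G^i\Big).$$
Since $H$ is orthogonal, this is an $m$-grid for $\mathcal D$.

Two standard Gaussians with correlation $\rho$ agree in sign with probability $\frac12+\frac1\pi\arcsin\rho$. So $\langle x^i,y^j\rangle$ is an average of $n'$ i.i.d. indicators whose mean differs from $\frac12$ by at least $13\epsilon/\pi>4\epsilon$. For independent inputs the mean is $\frac12$. In both cases, Hoeffding's inequality bounds the probability of a deviation above $\epsilon$ by $2e^{-2n'\epsilon^2}\le\eta$.

Accept when the estimate differs from $\frac12$ by more than $2\epsilon$. Then $p_{ij}\ge1-2\eta$ for all $i,j$, and $p_0\le2\eta$. Since $\eta\le0.1$,
$$\mathrm{kl}(p_{ij}\|p_0)\ge(1-4\eta)\log\frac{1-2\eta}{2\eta}\ge0.6\log\frac{0.4}\eta\ge0.36\log\frac1\eta.$$
Lemma 2 now gives $\epsilon^{-2}\log(1/\eta)\le(338/0.36)\,bK_\nu(k,l)\le1000\,bK_\nu(k,l)$. ∎

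### B.2 Proof of Theorem 1(ii)

Use Lemma 3 with $B=b$ and $\tau=q=1$. The seed contains the labels and independent standard Gaussian vectors $g_i$. A slot with label $i$ stores the sign of $\langle g_i,x\rangle$.

Here $Z$ is the number of labels seen in both sketches. For each such label, the two signs differ independently with probability $\frac1\pi\arccos\langle x,y\rangle$. The decoder returns $\cos(\pi\hat p)$, where $\hat p$ is the observed fraction of differences (arbitrary if $Z=0$).

Put $\theta=2\epsilon^2/\pi^2$. Given the labels, Hoeffding's inequality bounds the failure probability by $2e^{-\theta Z}$. We have $1-e^{-\theta}\ge\theta/2\ge\epsilon^2/10$. By negative association and Lemma 3,
$$2\,\mathbb Ee^{-\theta Z}\le2e^{-\epsilon^2\mathbb EZ/10}\le2e^{-\epsilon^2(bK_\nu(k,l)-1)/40}\le3e^{-\epsilon^2bK_\nu(k,l)/40}.\qquad∎$$

### B.3 Proof of Corollary 1

Necessity follows from Theorem 1(i) and Claim 1(i).

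For sufficiency, (4) gives
$$\sum_t\frac{50(a_t-a_{t-1})}{bt}\le\frac{100}b\sum_k\omega_ka_k\le1.$$
Choose a spectrum with $\nu_t\ge50(a_t-a_{t-1})/(bt)$. Then $bK_\nu(k,k)\ge b\sum_{t\le k}t\nu_t\ge50a_k$. By Theorem 1(ii), the failure probability is at most $3\exp(-\frac54\log(1/\eta_k))\le3\eta_k^{1.8}\le\eta_k$. ∎

## Appendix C. Proofs for Shared Module Detection

### C.1 Proof of Theorem 2(i)

Fill an $m\times m$ square with independent uniform modules. Let $x^i$ be the scene in which each entry of row $i$ contributes weight $1/m$. Define $y^j$ in the same way from column $j$. This is an $m$-grid.

Every row meets every column, so $p_{ij}\ge1-\gamma$. Two independent rows share a module with probability at most $m^2/N$, so $p_0\le\eta+m^2/N$. Apply Lemma 2 and the inequality
$$\mathrm{kl}(p\|p_0)\ge p\log(1/p_0)-1.\tag{5}$$
This proves the claim. ∎

### C.2 Proof of Theorem 2(ii)

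**Parameters.** Let $\delta=\gamma/4$, $r=\lceil1/\delta\rceil$ and $\tau=\lceil8/\delta^2\rceil$. Let $q$ be the least power of two that is at least $\tau/\delta$, and identify $[q]$ with $\mathbb F_q$.

A slot has $\sigma=m\tau^{r-1}\log q$ bits, and a coordinate has $B=\lfloor(b-\lceil\log r\rceil)/\sigma\rfloor$ slots. If $b\ge C(\gamma,m)$, then $\sigma B\ge(1-\delta)b$.

**Seed.** The seed contains labels drawn as in Lemma 3. For every module $M$ and index $i$, it also contains an independent uniform polynomial $F_{M,i}\in\mathbb F_q[z_1,\dots,z_r]$ of degree less than $\tau$ in each variable.

**Encoder.** List the modules of weight at least $w$. Pad the list to length $m$ with dummy entries, whose polynomials are drawn privately and uniformly. Privately choose a uniform *role* $u\in[r]$, and write it in every coordinate.

A slot with label $(i,\alpha)$ stores the restriction $F_{M,i}|_{z_u=\alpha}$ for each of the $m$ entries $M$. This takes $\sigma$ bits.

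**Decoder.** Let $u,v$ be the two roles, and put
$$Z_0=(1-\delta)^3BK_\nu(k,l)/\tau-\delta^{-2}.$$
Reject if $u=v$ or $Z<Z_0$.

Otherwise, consider an entry $M$ of the first list and an entry $M'$ of the second. For every $i$, every $\alpha\in L_i(S)$ and every $\alpha'\in L_i(T)$, the decoder can compute both sides of
$$F_{M,i}\big|_{z_u=\alpha,\,z_v=\alpha'}=F_{M',i}\big|_{z_u=\alpha,\,z_v=\alpha'}.\tag{6}$$
It accepts if some pair of entries satisfies all of these equations.

**Misses.** A shared heavy module satisfies (6). The roles coincide with probability at most $\delta$. By negative association, $\operatorname{Var}Z\le\mathbb EZ$. So Chebyshev's inequality and Lemma 3 give, with probability at least $1-\delta$,
$$Z\ge\mathbb EZ-\sqrt{\mathbb EZ/\delta}\ge(1-\delta)\mathbb EZ-\frac1{4\delta^2}\ge Z_0.$$
The miss probability is thus at most $2\delta\le\gamma$.

**False alarms.** Fix the labels and two distinct roles. If the scenes share no module, then for each pair of entries the differences $F_{M,i}-F_{M',i}$ are uniform and independent over $i$.

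For each $i$, the restriction map in (6) is the tensor product of two Vandermonde maps and an identity. Its rank is
$$\min(|L_i(S)|,\tau)\,\min(|L_i(T)|,\tau)\,\tau^{r-2}=\tau^rZ_i.$$
So a pair of entries passes with probability $q^{-\tau^rZ}$. Since the decoder rejects when $Z<Z_0$, a union bound over the $m^2$ pairs gives
$$\log\frac1\eta\ge\tau^rZ_0\log q-2\log m\ge(1-\delta)^4\,wbK_\nu(k,l)-C(\gamma,m).$$
Finally, $(1-\delta)^4\ge1-\gamma$. ∎

### C.3 Proof of Corollary 2

Theorem 2(ii), applied with $\nu^\star$ and $\gamma/2$, shows that $\Lambda_d$ is attainable.

Suppose that $\Pi$ is attainable. Take $N$ so large that $m^2/N\le2^{-wbd/\Pi}$. By Theorem 2(i) and Claim 1(i), some $k\in[d]$ satisfies
$$(1-\gamma)\big((1-\gamma)wbk/\Pi-1\big)\le wbk/\Lambda_d+1.$$
Divide by $wbk$, and let $b\to\infty$ and then $\gamma\to0$. This gives $\Pi\ge\Lambda_d$. ∎

### C.4 Proof of Claim 2

**Lower bound.** Choose one uniform module. Let $f(k)$ be the average entropy of $k$ coordinates of its sketch, given the seed. Without private coins, two sketches of this module are identical.

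Consider the relative entropy between the decoder's views on equal modules and on independent modules. It is $2f(k)-f(2k)$ for random disjoint $S,T$ of size $k\le d/2$, and $f(d)$ for $k=d$. If $\Pi$ is attainable, then (5) shows that it is at least $(1-o(1))bk/\Pi$, with limits taken as in C.3. Telescoping,
$$b\ge f(1)=\frac{f(d)}d+\sum_{j=0}^{\log d-1}\frac{2f(2^j)-f(2^{j+1})}{2^{j+1}}\ge(1-o(1))\,\frac b\Pi\Big(1+\frac{\log d}2\Big).$$

**Upper bound.** One reserved bit flags scenes with no module of weight one, and these are rejected. Let $\Pi=1+\frac12\log d$ and
$$\phi(k)=\frac k\Pi\Big(1+\frac12\log\frac dk\Big),\qquad\phi(0)=0.$$
This function is increasing and concave on $[0,d]$, and $\phi(1)=1$. Hence $\phi(k)=\sum_t\nu_t\min(k,t)$ at integers, for some spectrum $\nu$. Use Prototype C with this spectrum.

Equal modules always pass. For different modules, the two fragments in layer $t$ are uniform on a space of dimension $2\min(k,t)$. The consistent pairs form a subspace of dimension $\min(|S\cup T|,t)$. So
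$$\log(1/\eta)\ge b\big(2\phi(k)-\phi(\min(2k,d))\big)-O_d(1).$$
The bracket equals $k/\Pi$ when $k\le d/2$. It is at least $k/\Pi$ when $k>d/2$, because $1+\log s\ge s$ for $s=d/k\in[1,2]$. ∎

## Appendix D. Proofs for Linear Sketches

We prove Theorem 3 using two known bounds.

- The singular values of an $a\times p$ standard Gaussian matrix lie within $\sqrt a\pm(\sqrt p+s)$, except with probability $2e^{-s^2/2}$ (Davidson & Szarek, 2001).
- If $(v,v')\in\mathbb R^p\times\mathbb R^p$ is a centered Gaussian vector whose covariance has norm $O(1)$, then $\langle v,v'\rangle$ is within $\epsilon p$ of its mean, except with probability $2e^{-c\epsilon^2p}$, for $\epsilon\le1$. This is a case of the Hanson–Wright inequality (Rudelson & Vershynin, 2013).

**Construction.** For each scale $0\le j\le\log d$, let $z_j=G_jx$, where $G_j$ is an independent standard Gaussian matrix with $2^j$ rows.

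Let $\lambda=1+\lfloor\log_{10^4}P\rfloor$. Split the scales into $g=O(\Pi)$ runs of at most $\lambda$ consecutive scales. In a run whose last scale is $j^\star$, put $A_j=\frac12\,100^{\,j^\star-j}$. Then $\sum_jA_j^2\le P$ within each run.

Independently with probability $\frac12$, coordinate $h$ is *fresh* and equals $\langle v_h,x\rangle$. Otherwise it chooses a uniform run and equals
$$\sum_{j\text{ in the run}}A_j2^{-j/2}\langle v_{h,j},z_j\rangle.$$
The vectors $v_h$ and $v_{h,j}$ are independent standard Gaussians, and all these choices belong to the seed. The map is linear in $x$, and each coordinate has mean square at most $P$.

**Part (ii).** At least $k/4$ surviving coordinates are fresh, except with probability $e^{-k/16}$. Multiply each noisy fresh coordinate by $\langle v_h,y\rangle$ and average. The mean is $\langle x,y\rangle$, and Hanson–Wright gives the claim.

**Part (i).** If $k<4\cdot10^4g$, the claim is trivial for suitable constants. Otherwise take the largest $j$ with $a:=10^4\,2^j\le k/(4g)$. Then $2^j=\Omega(k/\Pi)$. Except with probability $2e^{-k/(16g)}$, each of $S$ and $T$ contains at least $a$ coordinates from the run of $j$.

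Collect $a$ of these coordinates from $S$ into the vector
$$\sum_{i\text{ in the run}}A_i2^{-i/2}\Gamma_iz_i+\xi.$$
Here $\Gamma_i$ is a standard Gaussian $a\times2^i$ matrix and $\xi$ is the reading noise. Let $\Gamma$ be the concatenation of the $\Gamma_i$ with $i\le j$. It has fewer than $2^{j+1}$ columns. Except with probability $Ce^{-c2^j}$,
$$s_{\min}(\Gamma)\ge50\cdot2^{j/2},\qquad\|\Gamma_i\|\le102\cdot2^{i/2}\quad\text{for all }i>j\text{ in the run}.$$

Apply the pseudoinverse of $\Gamma$, keep block $j$, and multiply by $2^{j/2}/A_j$. The result is
$$\hat z=z_j+Ez_{>j}+F\xi,$$
where $E$ and $F$ are known matrices with
$$\|E\|\le\frac{102}{50}\sum_{s\ge1}100^{-s}\le\frac12,\qquad\|F\|\le\frac1{50A_j}\le\frac12.$$
In the same way the second sketch gives $\hat z'=z_j'+E'z'_{>j}+F'\xi'$, where $z_i'=G_iy$.

Condition on everything except the matrices $G_i$ and the noise. Then $(\hat z,\hat z')$ is a centered Gaussian vector with covariance of norm $O(1)$, and
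$$\mathbb E\langle\hat z,\hat z'\rangle=\langle x,y\rangle\big(2^j+\operatorname{tr}(E^{\mathsf T}E')\big).$$
Since $E$ and $E'$ have $2^j$ rows, the factor in parentheses is at least $\frac34\,2^j$. The decoder knows this factor and divides by it. By Hanson–Wright, the error exceeds $\epsilon$ with probability at most $2e^{-c\epsilon^22^j}$. Adding the exceptional probabilities proves (i). ∎
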